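# Sharp Equilibrium Risk Bounds and Optimal Networks in Total Effort Games under Moderate Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Total Effort security games on connected networks with homogeneous players who weight probabilities nonlinearly. Hota and Sundaram bounded the average equilibrium attack probability $\Phi$ from above in terms of the average degree, and showed that the star minimizes their degree-based bound. We determine the extremes of $\Phi$ itself, under their assumptions and one further decay condition. On every connected graph with at least 12 nodes, every equilibrium satisfies $\Phi\ge 1-\frac{15}{14}(1-X_2)$, where $X_2$ is the equilibrium attack probability on a single edge. For each rational average degree of at least two, the attainable values are dense between this bound and a sharpened form of their upper bound. We also find the asymptotic minimum for every number of edges. For Prelec weighting with parameter $\alpha\ge1/2$, the decay condition holds, and all large optimal networks are trees of depth two whose branches have five or six leaves. For every $\alpha<1/2$ the lower bound fails.

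## 1 Introduction

In an interdependent security game, the probability that a player is successfully attacked depends on the investments of others as well as her own. In the *Total Effort* model (Varian, 2004), played on a network, it depends on the average investment in her neighborhood. A designer of such a network would like to know which topologies leave the smallest expected fraction $\Phi$ of nodes compromised at a pure Nash equilibrium (PNE).

Hota and Sundaram (2018) studied this question for players who overweight small probabilities and underweight large ones. Under their assumptions, a node with $d-1$ neighbors faces an attack probability of at most a number $X_d$, which is increasing and concave in $d$. Their main result on network structure (Theorem 2 there) is

$$\Phi\le\frac1n\sum_{i=1}^nX_{d_i}\le X_{d_{\rm avg}},\tag{1}$$

where $d_i-1$ is the degree of node $i$ and $d_{\rm avg}$ is the mean of the $d_i$. They proved that the star minimizes the middle term among connected graphs. Hota and Sundaram (2016) went on to minimize the upper bound for given numbers of nodes and edges. These design results concern the bound rather than $\Phi$. The two can differ, since a node that free rides on several neighbors may be much safer than $X_{d_i}$ indicates.

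In this paper we replace (1) by a two-sided estimate that is sharp at both ends, and we minimize $\Phi$ itself. We assume homogeneous players and the conditions under which the result on stars was proved (Assumptions 1 and 2). The lower bounds also require investments to decay sufficiently fast with the degree (Assumption 3). Table 1 lists the results.

| Question | Earlier result | This paper |
|---|---|---|
| Risk at a given average degree | Upper bound (1) | Exact closure of the set of values of $\Phi$, for average degree at least 2 and $n\ge12$ (Theorem 1) |
| Least risk with $n$ nodes and $m$ edges | Minimizers of the bound | Minimum of $\Phi$ to within $O(n^{-1/3})$ (Theorem 2) |
| Best connected graph | The star minimizes the bound | For $n\ge3$, the star minimizes $\Phi$ exactly when $n\le11$ (Proposition 1). All minimizers for large $n$, if $d^2(1-X_d)$ converges (Theorem 3) |
| Prelec parameter $\alpha$ | Same minimizer for every $\alpha$ | The optimal constant changes at $\alpha=1/2$ (Theorem 4) |

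*Table 1: Summary of results. All rows use Assumptions 1 and 2, and the first three also use Assumption 3.*

The equilibria below are those of a local public good game (Bramoullé and Kranton, 2007) in which each player's target level depends on her degree. For a common target, Pandit and Kulkarni (2016a,b) showed that weighted equilibrium effort is maximized on an independent set. Lemma 2 adapts that reduction to unequal targets, using a weighted form of the random ordering proof of the Caro–Wei inequality (Alon and Spencer, 2016). The main new step is Lemma 3, which bounds the resulting quantity over all connected graphs other than stars by a discharging argument.

## 2 Probability Weighting

A player perceives a true probability $x$ as $w(x)$. The function $w$ is continuous and increasing on $[0,1]$ and twice differentiable on $(0,1)$, with $w(0)=0$ and $w(1)=1$. The following combines Assumptions 1 and 2 of Hota and Sundaram (2018).

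**Assumption 1.** The derivative $w'$ has a unique minimizer $x_{\min}\in(0,1)$ and tends to infinity at both endpoints. The function $w$ is strictly concave to the left of $x_{\min}$ and strictly convex to the right. On $(x_{\min},1)$, $w'$ is strictly convex and $w''(x)/w'(x)<1/(1-x)$.

Our main example is the function of Prelec (1998),

$$w(x)=\exp\big(-(-\ln x)^\alpha\big),\qquad 0<\alpha<1,$$

which satisfies Assumption 1 (see Appendix B). Smaller values of $\alpha$ give stronger distortion.

## 3 Interdependent Security Games

Let $G$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Write $\mathcal N(i)$ for the set of neighbors of $i$, and let $\bar{\mathcal N}(i)=\mathcal N(i)\cup\{i\}$ and $d_i=|\bar{\mathcal N}(i)|$. Thus $d_{\rm avg}=1+2m/n$.

Node $i$ invests $s_i\in[0,1]$. With $y_i=\sum_{j\in\bar{\mathcal N}(i)}s_j$, her true attack probability is $1-y_i/d_i$ and her utility is

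$$-L\,w(1-y_i/d_i)-cs_i.$$

The function $w$ and the constants $c,L>0$ are common to all players. The average attack probability is

$$\Phi(\mathbf s)=1-\frac1n\sum_i\frac{y_i}{d_i}.$$

For real $d$ with $dc/L>w'(x_{\min})$, let $V_d<x_{\min}<X_d$ be the two solutions of $w'(x)=dc/L$. The next condition is Assumption 3 of Hota and Sundaram (2018) for a leaf, with a redundant inequality omitted.

**Assumption 2.** We have $2c/L>w'(x_{\min})$, $X_2-V_2>1/2$ and $w(1/2)<c/L$.

Assumptions 1 and 2 are in force throughout. We define

$$t_d=d(1-X_d),\qquad \tau_d=\frac{t_d}{t_2},\qquad \lambda=\frac{15}{28},\qquad \Phi_{\rm low}=1-\lambda t_2=1-\frac{15}{14}(1-X_2).$$

We call $t_d$ the *target* of a node with $d-1$ neighbors. The following decay condition is used only where stated.

**Assumption 3.** The supremum $M$ of $(2d+3)\tau_d$ over integers $d\ge3$ is less than $15/2$.

## 4 Pure Nash Equilibria in Total Effort Games

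We first collect the facts we need from Hota and Sundaram (2018).

**Lemma 1.**

1. The targets satisfy $1>t_2>t_3>\dots>0$.
2. A PNE exists. A profile is a PNE if and only if $y_i\ge t_{d_i}$ for all $i$, with equality whenever $s_i>0$.
3. If $\bar{\mathcal N}(j)\subsetneq\bar{\mathcal N}(i)$, then $s_i=0$ at every PNE.

*Proof.* Since $X_2>1/2$, we have $t_2<1$. Also $t_d=(L/c)(1-X_d)w'(X_d)$, and $(1-x)w'(x)$ is strictly decreasing on $(x_{\min},1)$ by Assumption 1. This gives part 1.

Lemma 1 of Hota and Sundaram (2018) states the following. If $X_d-V_d>1/d$, $V_d<1/d$ and $w(1/d)<c/L$, then the unique best response to a total investment $\bar s$ by the neighbors is $\min\{1,\max\{0,t_d-\bar s\}\}$. The first and third conditions pass from $d=2$ to all $d\ge2$ by monotonicity. If the second failed, then $w'>dc/L$ on $(0,1/d)$, contradicting the third. As $t_d<1$, the characterization in part 2 follows. Brouwer's theorem gives existence.

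If $s_i>0$ in part 3, then $y_j\le y_i=t_{d_i}<t_{d_j}$, contrary to part 2. ∎

It is convenient to work with the normalized total security

$$S(\mathbf s)=\frac1{t_2}\sum_i\frac{y_i}{d_i}=\frac{n(1-\Phi(\mathbf s))}{t_2}.$$

The inequality $\Phi\ge\Phi_{\rm low}$ is equivalent to $S\le\lambda n$.

For $n\ge3$, Lemma 1 shows that the neighbor of a leaf invests zero and that the leaf invests $t_2$. The star therefore has a unique PNE, with

$$S=\frac{n-1}2+\frac{n-1}n=\lambda n-\frac{n^2-14n+28}{28n}.\tag{2}$$

A *$k$-branch* is a center with $k\ge1$ leaves, joined to the rest of the graph by one edge at the center. At every PNE, its $k+1$ nodes contribute to $S$ at least

$$\frac k2+\frac k{k+2}=\lambda(k+1)-\frac{(k-5)(k-6)}{28(k+2)}.\tag{3}$$

So 5-branches and 6-branches each achieve at least $\lambda$ per node.

To bound $S$ from above, we reduce to independent sets. For an independent set $I$ of $G$, let

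$$F(G,I)=\sum_{j\in I}\tau_{d_j}\sum_{i\in\bar{\mathcal N}(j)}\frac1{d_i}.$$

This is the value of $S$ when the nodes of $I$ invest their targets and all others invest zero. That profile need not be a PNE.

**Lemma 2.** Every PNE $\mathbf s$ satisfies $S(\mathbf s)\le\max_IF(G,I)$, where $I$ ranges over independent sets.

*Proof.* Give each node $j$ with $s_j>0$ an independent exponential clock of rate $s_j$. Let $I$ consist of the nodes whose clock rings before that of any neighbor. Then $I$ is independent. If $s_j>0$, then $\Pr(j\in I)=s_j/y_j=s_j/t_{d_j}$, and otherwise $j\notin I$. Since $S$ is linear, $S(\mathbf s)=\mathbb E\,F(G,I)$. ∎

## 5 Effects of Network Structure

### 5.1 Local bounds on total security

Let $G$ be a connected graph with $n\ge3$ that is not a star, and fix an independent set $I$. A node of $I$ is a *tip* if it is a leaf, and a *connector* otherwise. Nodes outside $I$ are *free riders*.

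For a free rider $i$, let $k_i$ be the number of adjacent tips and $a_i=d_i-1-k_i$ the number of other neighbors. Since $G$ is connected and not a star, $a_i\ge1$. Put

$$g(\tau)=\max\Big\{\frac\tau7,\ \frac\tau6-\frac1{84}\Big\}.$$

The *charges* of a connector $j$ and of a free rider $i$ are

$$R_j=\lambda-\frac{\tau_{d_j}}{d_j}-(d_j-1)\,g(\tau_{d_j}),\tag{4}$$

$$R_i=\lambda+k_i\Big(\frac1{28}-\frac1{d_i}\Big)+\sum_{\text{connectors }j\in\mathcal N(i)}\Big(g(\tau_{d_j})-\frac{\tau_{d_j}}{d_i}\Big).\tag{5}$$

When the charges are added, the terms involving $g$ cancel. A tip adjacent to $i$ contributes $\lambda-\frac12-\frac1{d_i}=\frac1{28}-\frac1{d_i}$ to $\lambda n-F(G,I)$. Hence

$$\lambda n-F(G,I)=\sum_{v\text{ not a tip}}R_v.\tag{6}$$

The proof of the next lemma is in Appendix A.

**Lemma 3.** Suppose Assumption 3 holds, and let $\varepsilon=\min\{1/756,\ (15-2M)/28\}>0$.

1. Every charge is nonnegative.
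2. Every connector, and every free rider with $a_i\ge2$, has charge at least $\varepsilon$.
3. Every free rider with $d_i\ge28$ has charge at least $\lambda$.

### 5.2 Range of the average attack probability

The following construction shows that the lower bounds are sharp.

**Lemma 4.** For $n\ge3$ and $n-1\le m\le\binom n2$, there is a connected graph with $n$ nodes and $m$ edges on which every PNE has $S\ge\lambda(n-\sqrt{2m}-7)$.

*Proof.* Let $h_0$ be the least positive integer with $\binom{h_0}2\ge m$. Then $h_0\le n$ and $h_0\le\sqrt{2m}+2$. Put $p=\lfloor(n-h_0)/6\rfloor$ and $h=n-6p\ge h_0$.

Since $h-1\le m-6p\le\binom h2$, there is a connected graph with $h$ nodes and $m-6p$ edges. Attach $p$ 5-branches to one of its nodes. By (3), every PNE has $S\ge6p\lambda\ge\lambda(n-h_0-5)$. ∎

Let $\widehat X$ be the piecewise linear function that agrees with $d\mapsto X_d$ at the integers $d\ge2$. Our main result is the following.

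**Theorem 1.** Suppose Assumptions 1–3 hold. Every PNE $\mathbf s$ on a connected graph with $n\ge12$ nodes satisfies

$$1-\frac{15}{14}(1-X_2)\ \le\ \Phi(\mathbf s)\ \le\ \widehat X(d_{\rm avg}).$$

For every rational $\delta\ge3$, the values of $\Phi$ at the equilibria of such graphs with $d_{\rm avg}=\delta$ form a dense subset of $[\Phi_{\rm low},\widehat X(\delta)]$ that contains the right endpoint.

*Proof.* For a graph other than the star, Lemmas 2 and 3 and identity (6) give $S\le\lambda n$. For the star this follows from (2), since $n\ge12$. This proves the lower bound.

The inverse of $w'$ on $(x_{\min},1)$ is strictly concave, so $\widehat X$ is concave. Lemma 1 and Jensen's inequality give $\Phi\le\frac1n\sum_iX_{d_i}\le\widehat X(d_{\rm avg})$.

To attain the upper bound, write $\delta=d+\theta$ with $d\ge3$ an integer and $0\le\theta<1$. For large and suitably divisible $n$, take $(1-\theta)n/d$ cliques of size $d$ and $\theta n/(d+1)$ cliques of size $d+1$. In the $l$th clique choose distinct nodes $z_l,u_l,v_l$. Delete the edges $u_lv_l$ and insert the edges $v_lu_{l+1}$, with indices taken cyclically. The resulting graph is connected and has the same degrees, so $d_{\rm avg}=\delta$. Let each $z_l$ invest her target and let all others invest zero. Then $y_i=t_{d_i}$ for every $i$. This is a PNE with $\Phi=(1-\theta)X_d+\theta X_{d+1}=\widehat X(\delta)$.

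For density, take this graph and equilibrium on $n_1$ nodes. Take also the graph of Lemma 4 with $n_2$ nodes and $(\delta-1)n_2/2-1$ edges, where $n_2$ is large and suitably divisible, together with any PNE. By Lemma 4 and the lower bound, the value of $\Phi$ on the second graph tends to $\Phi_{\rm low}$ as $n_2\to\infty$.

Join the two graphs by an edge between two nodes that invest zero. The new graph has $d_{\rm avg}=\delta$. No $y_i$ changes and the targets of the two endpoints decrease, so the combined profile is a PNE. Only two attack probabilities change. If $n_1,n_2\to\infty$ with $n_1/(n_1+n_2)\to\mu\in[0,1]$, then $\Phi\to\mu\widehat X(\delta)+(1-\mu)\Phi_{\rm low}$. ∎

**Remark 1.** The upper bound and its attainment do not use Assumption 3. That inequality is a small refinement of the concavity argument behind (1). It is strictly stronger than $\Phi\le X_{d_{\rm avg}}$ whenever $d_{\rm avg}$ is not an integer.

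The left endpoint in Theorem 1 does not depend on the average degree. The next result shows how the minimum rises when the number of edges is quadratic in $n$.

**Theorem 2.** Suppose Assumptions 1–3 hold. Let $n\ge3$ and $n-1\le m\le\binom n2$, and put

$$\Psi(n,m)=1-\frac{15}{14}(1-X_2)\Big(1-\frac{\sqrt{2m}}n\Big).$$

Every PNE on a connected graph with $n$ nodes and $m$ edges has $\Phi\ge\Psi(n,m)-5n^{-1/3}$. On some such graph, every PNE has $\Phi\le\Psi(n,m)+4/n$.

*Proof.* The second claim follows from Lemma 4, since $7\lambda t_2<4$. As $8\lambda t_2<5$, for the first it suffices to prove

$$S\le\lambda\big(n-\sqrt{2m}+8n^{2/3}\big).$$

The star satisfies this because $S\le n/2+1$. For any other graph, let $K=27n^{1/3}$ and $H=\{i:d_i>K\}$. Counting edges gives $m\le|H|^2/2+Kn$, and so $|H|\ge\sqrt{2m}-\sqrt{2Kn}$.

Let $I$ be independent. By Assumption 3, $\tau_{d_j}\le15/(4K)$ for $j\in H$. Removing $H$ from $I$ therefore lowers each node's normalized security $y_i/(d_it_2)$ by at most $15/(4K)$. With respect to $I\setminus H$, every node of $H$ is a free rider with $d_i\ge28$. Lemma 3 and (6) give

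$$F(G,I)\le\lambda(n-|H|)+\frac{15n}{4K}\le\lambda\big(n-\sqrt{2m}\big)+\lambda\Big(\sqrt{54}+\frac7{27}\Big)n^{2/3}.$$

The last parenthesis is less than 8, and Lemma 2 completes the proof. ∎

### 5.3 Graphs with smallest average attack probability

We now leave the number of edges free, and first settle when the star is optimal.

**Proposition 1.** For every $n\ge12$, some tree on $n$ nodes has a unique PNE, with a smaller value of $\Phi$ than the star. Under Assumption 3, the star is the only connected graph minimizing the equilibrium value of $\Phi$ for $3\le n\le11$.

*Proof.* Take two adjacent centers with $k_1$ and $k_2$ leaves, where $k_1+k_2=n-2$ and $|k_1-k_2|\le1$. The PNE is unique, and its value of $S$ exceeds (2) by

$$\frac{k_1}{k_1+2}+\frac{k_2}{k_2+2}-\frac32+\frac1n.$$

This equals $1/84$ for $n=12$ and $1/13-1/28$ for $n=13$. It is at least $1/n$ for $n\ge14$.

For $3\le n\le11$, the star has $S>\lambda n$ by (2). Every other connected graph has $S\le\lambda n$ by Lemmas 2 and 3. ∎

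For nonnegative integers $p,q$ with $p+q\ge2$, let $T_{p,q}$ be the tree obtained by attaching $p$ 5-branches and $q$ 6-branches to a root. It has $n=6p+7q+1$ nodes. By Lemma 1 it has a unique PNE, in which the branch centers invest zero and the other nodes invest their targets. By (3), this PNE has

$$S=\lambda(n-1)+\beta(p,q),\qquad\beta(p,q)=\tau_{p+q+1}\Big(\frac1{p+q+1}+\frac p7+\frac q8\Big).\tag{7}$$

**Theorem 3.** Suppose Assumptions 1–3 hold and $d\tau_d$ converges as $d\to\infty$. For all sufficiently large $n$, the minimum of $\Phi$ over connected graphs on $n$ nodes and their equilibria is

$$1-\frac{t_2}n\Big(\frac{15}{28}(n-1)+\max_{6p+7q=n-1}\beta(p,q)\Big).$$

The graphs attaining it are exactly the trees $T_{p,q}$ for which $(p,q)$ attains this maximum. The same statements hold if each graph is evaluated at its worst equilibrium.

*Proof.* Let $\ell=\lim d\tau_d$. For each large $n$, take any pair $(G,I)$ maximizing $F$ over connected graphs on $n$ nodes and their independent sets.

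We can write $n-1=6p+7q$ with $0\le q\le5$. For this choice, $\beta(p,q)$ is positive and tends to $\ell/7$. The value (7) is a value of $F$, so

$$\lambda n-F(G,I)<\lambda\qquad\text{and}\qquad\lambda n-F(G,I)\le\lambda-\ell/7+o(1).\tag{8}$$

On a star, $F\le n/2+1$ for every independent set, because each leaf has normalized security at most $1/2$ and the center at most 1. So $G$ is not a star.

Let $Q$ consist of the connectors and the free riders with $a_i\ge2$. By (6), (8) and Lemma 3, we have $|Q|\le\lambda/\varepsilon$, and every free rider has $d_i\le27$.

If two free riders outside $Q$ were adjacent, then $G$ would consist of those two nodes and their tips, and $n\le52$. Hence each free rider outside $Q$ has a neighbor in $Q$, and every node is within distance two of $Q$. Since $|Q|$ is bounded, the maximum degree tends to infinity with $n$. A node $r$ of maximum degree must then be a connector.

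By (4), $R_r=\lambda-\ell/7+o(1)$. By (8), the remaining charges sum to $o(1)$, and they are nonnegative. Thus $Q=\{r\}$ for large $n$, and every free rider is adjacent to $r$ and otherwise only to tips. By (5), its charge is

$$R_i=\frac{(d_i-7)(d_i-8)}{28d_i}+\tau_{d_r}\Big(\frac17-\frac1{d_i}\Big).$$

The second term is $o(1)$ uniformly in $i$. The first is at least $1/126$ unless $d_i\in\{7,8\}$. So for large $n$, $G$ is a tree $T_{p,q}$ and $I$ consists of its root and leaves.

The maximum of $F$ is therefore the maximum of (7), and it is attained at a PNE. By Lemma 2, no PNE on any connected graph has a larger $S$, and any graph with an equally good PNE also maximizes $F$. The last assertion holds because each $T_{p,q}$ has only one PNE. ∎

## 6 Comparative Statics in Weighting Functions

To compare weighting functions, define

$$\Gamma_n=\max_G\ \min_{\mathbf s\text{ a PNE on }G}\ \frac{1-\Phi(\mathbf s)}{1-X_2},$$

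where $G$ ranges over connected graphs on $n$ nodes. The ratio equals $2S/n$, and it tends to 1 for the star. Thus $\Gamma_n$ measures how much protection a designer can guarantee relative to a large star.

No node invests more than $t_2$, so $\Gamma_n\le2$. Lemma 4 gives $\liminf\Gamma_n\ge15/14$. Under Assumption 3, Theorem 1 then gives $\Gamma_n\to15/14$. The next result shows that some decay condition is needed.

**Proposition 2.** If $(d-2)\tau_d>15/4$ for some integer $d\ge3$, then $\liminf\Gamma_n>15/14$. In particular, this holds if $\limsup_{d\to\infty}(2d+3)\tau_d>15/2$.

*Proof.* Form a block by attaching $d-2$ 5-branches to a node $z$. Join a root to the node $z$ in each of as many copies of the block as possible, leaving at least one of the $n$ nodes unused. Attach the $O(1)$ unused nodes to the root as leaves.

At every PNE, the root and the branch centers invest zero, so each $z$ invests $t_d$. A block has $6(d-2)+1$ nodes and contributes to $S$ at least

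$$6(d-2)\lambda+\frac{(d-2)\tau_d}7>\big(6(d-2)+1\big)\lambda.$$

The excess is a positive constant, and the number of blocks is linear in $n$. ∎

For Prelec weighting the two cases can be separated exactly. The estimates we need are proved in Appendix B.

**Lemma 5.** Let $w$ be the Prelec function with parameter $\alpha\in(0,1)$.

1. Under Assumption 2, $d\tau_d$ has a finite limit if $\alpha\ge1/2$, and tends to infinity if $\alpha<1/2$.
2. Under Assumption 2, if $\alpha\ge1/2$ then $M\le4e^{5/8}<15/2$.
3. Fix $c/L\ge1/2$. Then Assumption 2 holds for all small $\alpha$, and $\tau_d\to1$ as $\alpha\to0$ for each fixed $d\ge2$.

**Theorem 4.** Let $w$ be the Prelec function with parameter $\alpha\in(0,1)$, and suppose Assumption 2 holds.

1. If $\alpha\ge1/2$, then Theorems 1–3 apply and $\Gamma_n\to15/14$.
2. If $\alpha<1/2$, then $\liminf_n\Gamma_n>15/14$. In particular, the lower bound of Theorem 1 fails.
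3. For fixed $c/L\ge1/2$, $\liminf_n\Gamma_n$ tends to 2 as $\alpha\to0$.

*Proof.* Parts 1 and 2 follow from Lemma 5 and Proposition 2.

For part 3, fix $k\ge2$. Build a block from $k^2$ disjoint cliques of size $k+1$ and $k^2$ further nodes, called suppliers. In each clique mark $k$ nodes, and join every marked node to every supplier in the block. The block has $k^3+2k^2$ nodes, of which $k^3$ are marked. As in Proposition 2, join one supplier from each block to a root that has at least one leaf and at most $O(1)$ leaves.

The extended neighborhood $\bar{\mathcal N}$ of a marked node strictly contains that of the unmarked node in its clique. So the marked nodes invest zero at every PNE, as does the root. Each supplier then invests her target, which is at least $t_{k^3+2}$. A marked node has $d_i=k^2+k+1$, and counting only the security of marked nodes gives

$$\liminf_n\Gamma_n\ge2\cdot\frac k{k+2}\cdot\frac{k^2}{k^2+k+1}\,\tau_{k^3+2}.$$

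Let $\alpha\to0$, using Lemma 5, and then let $k\to\infty$. Since $\Gamma_n\le2$, the claim follows. ∎

## 7 Numerical Example

Take $\alpha=0.6$ and $c/L=0.45$, as in Example 1 of Hota and Sundaram (2018). Assumption 2 holds, with $t_2\approx0.4095$ and $X_3\approx0.913$. By Theorem 1, the values of $\Phi$ at average degree two are dense in an interval with endpoints approximately $0.781$ and $0.913$.

For $n=61$, the star and $T_{10,0}$ compare as follows.

| Graph | Bound $\frac1n\sum_iX_{d_i}$ | $\Phi$ at the unique PNE |
|---|---|---|
| Star | 0.799 | 0.792 |
| $T_{10,0}$ | 0.830 | 0.783 |

The bound and the true risk rank the two trees in opposite orders. In $T_{10,0}$, ten centers each free ride on five leaves, and the bound does not register this benefit.

## 8 Discussion and Conclusion

For homogeneous players under Assumptions 1–3, we determined the range of equilibrium risk at each average degree of at least two, and the asymptotic minimum at every edge density. For Prelec weighting with $\alpha\ge1/2$, we also identified all optimal networks of large order. These networks balance two effects. Leaves invest the most, but each leaf averages her investment with that of a neighbor who invests nothing. Centers are better protected, but each needs several leaves. The best balance is five or six leaves per center.

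For $\alpha<1/2$, nodes of large degree invest enough to improve on this design. Theorem 4 bounds the gain in that regime but does not determine its exact value or the optimal graphs. Those questions remain open, as does the case of heterogeneous players.

## Appendix A: Proofs Pertaining to Network Structure

**Proof of Lemma 3.** Assumption 3 gives $\tau_3\le5/6$, $\tau_4\le7/10$, $\tau_5\le3/5$, and $\tau_d\le1/2$ for $d\ge6$.

Consider first a connector $j$, and write $d=d_j\ge3$. Expression (4) is decreasing in $\tau_d$. Substituting the bounds above for $d=3,4,5$ shows that $R_j$ is at least, respectively,

$$\frac{15}{28}-\frac5{18}-2\cdot\frac8{63}=\frac1{252},\qquad\frac{15}{28}-\frac7{40}-3\cdot\frac{11}{105}=\frac{13}{280},\qquad\frac{15}{28}-\frac3{25}-4\cdot\frac{37}{420}=\frac{19}{300}.$$

For $d\ge6$ we have $g(\tau_d)=\tau_d/7$, so

$$R_j=\lambda-\frac{\tau_d}7\Big(d-1+\frac7d\Big)\ge\lambda-\frac{(2d+3)\tau_d}{14}\ge\frac{15-2M}{28}.$$

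Every connector thus has charge at least $\varepsilon$.

Now consider a free rider $i$, and drop the subscript from $d_i,k_i,a_i$. Let $b(d)=(d-7)(d-8)/(28d)$, which is nonnegative at positive integers. Since $k=d-1-a$, the first two terms of (5) sum to

$$B:=\lambda+k\Big(\frac1{28}-\frac1d\Big)=b(d)+(a-1)\Big(\frac1d-\frac1{28}\Big).\tag{9}$$

If $d\ge7$, then $g(\tau)\ge\tau/7\ge\tau/d$, and so $R_i\ge B$.

**Case 1:** $d\ge28$. The first expression in (9) gives $R_i\ge\lambda$.

**Case 2:** $7\le d\le27$. The second expression gives $R_i\ge(a-1)(\frac1{27}-\frac1{28})=(a-1)/756$.

**Case 3:** $2\le d\le6$. We claim that

$$\frac\tau d-g(\tau)\le b(d)\qquad\text{for }0\le\tau\le\frac56.$$

For $d=6$, this follows from the definition of $g$, since $b(6)=1/84$. For $d=5$, the left side is at most $\frac\tau{30}+\frac1{84}\le\frac5{126}<\frac3{70}=b(5)$. For $d\le4$, it is at most $\tau(7-d)/(7d)$, which is at most $b(d)$ because $\tau\le(8-d)/4$.

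Every connector has $\tau_{d_j}\le5/6$, and $i$ is adjacent to at most $a$ connectors. Therefore

$$R_i\ge B-a\,b(d)=(a-1)\,\frac{14d-d^2-28}{28d}.$$

If $d=2$, then $a=1$ and the right side is zero. For $d=3,4,5,6$, the fraction is at least $5/84$.

In all three cases $R_i\ge0$, and $R_i\ge1/756$ when $a\ge2$. ∎

## Appendix B: Proofs Pertaining to the Weighting Function

For the Prelec function, with $u=-\ln x$,

$$w'(x)=\alpha u^{\alpha-1}e^{u-u^\alpha},\qquad\frac{w''(x)}{w'(x)}=e^u\rho(u),\qquad\rho(u)=\frac{1-u-\alpha(1-u^\alpha)}u.\tag{10}$$

For $0<u<1$, the product $\alpha(1-u^\alpha)$ increases with $\alpha$. So $w''(x)/w'(x)$ decreases with $\alpha$ at each $x\in(1/e,1)$. We also use the identity

$$(1-x)\frac{w''(x)}{w'(x)}=\frac{e^u-1}u\,\big(1-u-\alpha+\alpha u^\alpha\big).\tag{11}$$

**Verification of Assumption 1.** By (10), $w'$ tends to infinity at both endpoints. The function $\rho(u)=(1-\alpha)/u+\alpha u^{\alpha-1}-1$ is strictly decreasing and vanishes at $u=1$. This gives the required concavity and convexity, with $x_{\min}=1/e$.

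For $0<u<1$, expression (11) is at most $(e^u-1)(1-u)/u<1$. With $z=1/u>1$, the inequality $z^{1-\alpha}\le1+(1-\alpha)(z-1)$ gives

$$\rho(u)\le2(1-\alpha)(z-1)<(1-\alpha)z^2\le-\rho'(u).$$

Hence $e^u\rho(u)$ is strictly decreasing in $u$. So $\ln w'$, and with it $w'$, is strictly convex on $(1/e,1)$.

**Proof of Lemma 5.** Write $u_d=-\ln X_d$.

*Part 1.* As $d\to\infty$ we have $u_d\to0$, and

$$d\,t_d=(L/c)^2\,w'(X_d)^2(1-X_d)\sim(L\alpha/c)^2\,u_d^{2\alpha-1}.\tag{12}$$

This proves both assertions.

*Part 2.* Fix an integer $d\ge3$.

**Case 1:** $\alpha\ge3/5$. The tangent to $u^{3/5}$ at $u=2^{-5/2}$ gives $\frac35u^{3/5}\le0.72u+0.085$. For $0<u<1$, monotonicity in $\alpha$ therefore yields

$$1-u-\alpha+\alpha u^\alpha\le0.485-0.28u\le\frac12\Big(1-\frac u2\Big)\le\frac u{2(e^u-1)}.$$

So (11) is at most $1/2$, and $(1-x)w'(x)^2$ is nonincreasing on $(1/e,1)$. By the identity in (12), $d\tau_d\le2$. Thus $(2d+3)\tau_d\le6<4e^{5/8}$.

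**Case 2:** $1/2\le\alpha\le3/5$. We first show that $u_2<1/4$. By Assumption 2,

$$w'(X_2)=2c/L>2w(1/2)\ge2e^{-\sqrt{\ln2}}>0.869.$$

On the other hand, $w'(e^{-1/4})=\alpha4^{1-\alpha}\exp(\frac14-4^{-\alpha})$ is increasing in $\alpha$ for $\alpha<1/\ln4$. At $\alpha=3/5$ it equals $0.8679\ldots$. Hence $X_2>e^{-1/4}$, as claimed.

Write $\sqrt{u_2}=v<1/2$ and $\sqrt{u_d}=\sigma v$ with $0<\sigma<1$. Integrating $w''/w'$ from $X_2$ to $X_d$ and comparing with $\alpha=1/2$ gives

$$\frac d2=\frac{w'(X_d)}{w'(X_2)}\le\frac{e^\gamma}\sigma,\qquad\gamma=v(1-\sigma)-v^2(1-\sigma^2)\ge0.$$

Since $1-e^{-u}=2e^{-u/2}\sinh(u/2)$ and $\sinh(z)/z$ is increasing for $z>0$,

$$\frac{1-X_d}{1-X_2}\le\sigma^2e^{v^2(1-\sigma^2)/2}.$$

Combining the two estimates, and using $e^\gamma\le e^{2\gamma}$, we obtain

$$(2d+3)\tau_d=\Big(4\Big(\frac d2\Big)^2+3\cdot\frac d2\Big)\frac{1-X_d}{1-X_2}\le(4+3\sigma)e^f,\qquad f=2v(1-\sigma)-\frac32v^2(1-\sigma^2).$$

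If $\sigma\le1/3$, then $f$ is increasing in $v$ on $[0,1/2]$. Hence $f\le\frac58-\sigma+\frac38\sigma^2\le\frac58-\frac34\sigma$. As $4+3\sigma\le4e^{3\sigma/4}$, we get $(2d+3)\tau_d\le4e^{5/8}$.

If $\sigma\ge1/3$, maximizing $f$ over all real $v$ gives

$$(2d+3)\tau_d\le(4+3\sigma)\exp\Big(\frac{2(1-\sigma)}{3(1+\sigma)}\Big).$$

The derivative of the right side has the sign of $9\sigma^2+6\sigma-7$, which is increasing in $\sigma$. The maximum on $[1/3,1]$ is therefore at an endpoint, and it equals $\max\{5e^{1/3},7\}=7$.

In all cases $M\le4e^{5/8}=7.47\ldots<15/2$.

*Part 3.* Fix $c/L\ge1/2$, so that $w(1/2)<1/2\le c/L$. By (10), $w'(x)\to0$ as $\alpha\to0$ for each $x\in(0,1)$. Hence $V_2\to0$ and $X_2\to1$, and Assumption 2 holds for small $\alpha$.

On $[X_2,1)$, expression (11) is at least $\eta=1-u_2-\alpha$, which is positive for small $\alpha$ and tends to 1. Integration gives

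$$\frac d2=\frac{w'(X_d)}{w'(X_2)}\ge\Big(\frac{1-X_2}{1-X_d}\Big)^\eta.$$

Consequently $(d/2)^{1-1/\eta}\le\tau_d\le1$, and $\tau_d\to1$. ∎
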